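\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{Estimation of Kalmanson Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalmanson matrices are the circular counterpart of Monge matrices. Up to relabeling, they include all tree metrics and the distances of all circular split networks. We study the estimation of such a matrix from noisy entries when the cyclic order is unknown. We determine the minimax rates and, under standard hardness conjectures, the best exponents attainable in polynomial time. For tree metrics on $n$ leaves, with no condition on the edge lengths, the minimax mean squared error is of order $\sigma^2\log(n)/n$, while the polynomial-time rate is $\sigma^2n^{-1/2+o(1)}$. For networks, the gap opens and then closes again as the total weight grows. One efficient estimator attains the optimal exponent in every regime, and it outputs an actual cyclic order and network. It rests on a sorting procedure that also gives a constant-factor approximation for fitting a circular split network in the maximum norm. Finally, we prove the lower bound for singular value thresholding conjectured by H\"utter, Mao, Rigollet and Robeva.
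\end{abstract}

\section{Introduction}

A symmetric matrix $\theta\in\R^{n\times n}$ is a \emph{Kalmanson matrix}~\cite{Kal75} if
\begin{equation}\label{eq:def}
\theta_{ik}+\theta_{j\ell}\ \ge\ \max\{\theta_{ij}+\theta_{k\ell},\ \theta_{i\ell}+\theta_{jk}\}\quad\text{for all } i<j<k<\ell .
\end{equation}
With the indices placed around a circle, this says that the diagonals of a quadrilateral are together at least as long as either pair of opposite sides. It is the cyclic form of Monge's inequality: every block of $\theta$ above the diagonal is an anti-Monge matrix. For a cyclic order $\pi$ of the indices, let $\cK_\pi$ be the convex cone of symmetric matrices that satisfy~\eqref{eq:def} along $\pi$. We call a matrix \emph{pre-Kalmanson} if it belongs to some $\cK_\pi$. The order $\pi$ then solves the traveling salesman problem on every subset of the indices, and it can be found in polynomial time from exact entries~\cite{CFT96,DRW98}.

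H\"utter, Mao, Rigollet and Robeva~\cite{HMRR} proposed to treat the Monge property as a statistical shape constraint. They found the minimax rates for Monge matrices with shuffled rows and columns, and they analyzed two efficient estimators. Singular value thresholding (SVT) has error of order $n^{-3/4}$ but does not return a structured matrix. Variance sorting returns one, at the slower rate $n^{-1/2}$. Their work raises three questions about any structure of this kind. What is the best rate in polynomial time? Does it cost anything to insist on a structured output? Is the analysis of SVT tight? We answer the first two for pre-Kalmanson matrices, and the third in its original form.

\subsection{Phylogenetic interpretation and quartet ordering}

A \emph{split} $S$ is a partition of the indices into two parts. Put $\delta_S(i,j)=1$ if $S$ separates $i$ from $j$, and $\delta_S(i,j)=0$ otherwise. A \emph{split of $\pi$} is a split into two arcs of $\pi$, each with at least two elements. It is known~\cite{BD92,CF98,CFT96} that $\theta\in\cK_\pi$ if and only if
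\begin{equation}\label{eq:rep}
\theta_{ij}=\alpha_i+\alpha_j+\sum_{S}w_S\,\delta_S(i,j)\quad (i\ne j),\qquad \alpha\in\R^n,\ w_S\ge0,
\end{equation}
where the sum is over the splits of $\pi$. The distance between the leaves of a weighted tree has this form. Draw the tree in the plane, and let $\alpha$ and $w$ be the lengths of its pendant and internal edges. A tree uses at most $n-3$ of the $n(n-3)/2$ splits of $\pi$. The general case is a \emph{circular split network}, in which the additional splits record conflicting signals such as recombination. This is the model fitted by Neighbor-Net~\cite{BM04}, a standard tool in phylogenetics~\cite{HB06}.

To see how the order is encoded in $\theta$, cut the circle at an index $o$. If a split of positive weight separates $\{a,c\}$ from $\{b,o\}$, then $b$ does not lie between $a$ and $c$. Equivalently, $a$ precedes $b$ exactly when $c$ does. This is a linear equation modulo two. With noisy data we can trust only some of these equations, and a solution of the trusted ones is a tournament that may be far from transitive. Our starting point is that quicksort, run on any such tournament, loses only a factor of three.

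\subsection{Our contribution}

Write $V(\theta)=\sum_S w_S$ for the total weight in~\eqref{eq:rep}, and suppose that the entries are observed in Gaussian noise of variance $\sigma^2$. Table~\ref{tab} summarizes the rates of Section~\ref{sec:est}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Class & Minimax & Polynomial time & Hardness assumption\\
\hline
all tree metrics & $n^{-1}$ & $n^{-1/2}$ & planted clique\\
$\beta\le-1/2$ & $n^{-1}$ & $n^{-1}$ & none\\
$-1/2<\beta<1/2$ & $n^{-1}$ & $n^{\beta/2-3/4}$ & planted submatrix\\
$1/2\le\beta<5/4$ & $n^{(2\beta-4)/3}$ & $n^{-1/2}$ & planted clique\\
$5/4\le\beta\le2$ & $n^{(2\beta-4)/3}$ & $n^{(2\beta-4)/3}$ & none\\
\hline
\end{tabular}
\caption{Optimal mean squared error divided by $\sigma^2$, up to factors $n^{o(1)}$. The last four rows concern pre-Kalmanson matrices with $V(\theta)\le\sigma n^\beta$.}
\label{tab}
\end{table}

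The main result is Theorem~\ref{thm:main}. It gives one polynomial-time estimator that attains the whole third column up to logarithmic factors. The estimator does not know $V(\theta)$, needs no lower bound on the weights, and is \emph{proper}, in that its output is pre-Kalmanson. The matching lower bounds are Theorems~\ref{thm:minimax} and~\ref{thm:hard}. In particular, the exponent $3/4$ from~\cite{HMRR} is, conditionally, a true computational barrier on the circle.

The estimator uses two deterministic results, stated in Section~\ref{sec:fit}. Theorem~\ref{thm:sup} fits a pre-Kalmanson matrix to arbitrary data within a constant factor of the optimum in the maximum norm. Theorem~\ref{thm:round} turns an unstructured estimate, given with error bounds for its rows, into a proper one at a polylogarithmic cost in the Frobenius norm. We know of no earlier approximation guarantee or rate of estimation for circular split networks with unknown order.

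Proofs are in Section~\ref{sec:proofs}. Appendix~\ref{app:svt} settles the conjecture of~\cite[Appendix~B]{HMRR} on SVT.

\subsection{Related work}

\subsubsection*{Reconstruction of trees and networks.}
Neighbor-Net is correct on exact pre-Kalmanson input~\cite{BMS07}. Its known robustness~\cite{LP11}, like that of neighbor joining~\cite{Att99}, concerns errors that are small compared with the smallest weight. Gascuel and Steel~\cite{GS16} study a version of this requirement for trees under Gaussian errors. Such results concern exact recovery and give no error bound when many weights are below the noise level.

\subsubsection*{Fitting structured distances.}
Trees can be fitted within a constant factor in the $\ell^\infty$ norm~\cite{ABFPT99} and the $\ell^1$ norm~\cite{CDKPT24}, and within a polylogarithmic factor in the $\ell^2$ norm~\cite{AC11,CDKPT24}. Chepoi and Seston~\cite{CS11} give a constant factor in $\ell^\infty$ for Robinson matrices, which are closely related to Kalmanson matrices~\cite{KHP13}. Their result is the nearest precedent for Theorem~\ref{thm:sup}. Parity constraints have been used for exact ordering problems by McConnell~\cite{McC04} and by Keijsper and Pendavingh~\cite{KP14}. Quicksort on a tournament is due to Ailon, Charikar and Newman~\cite{ACN08}. Our Proposition~\ref{prop:local} is a least-squares analogue, on the circle, of the local testability of the Monge property~\cite{PRR03}.

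\subsubsection*{Latent permutations and computational gaps.}
Rates for matrices with a hidden linear order were studied in~\cite{FMR19,HMRR,IGV24}, among others. For Toeplitz seriation there is low-degree evidence for a gap between the rates $n^{-1}$ and $n^{-1/2}$~\cite{BCV24,EGV25}. Luo and Gao~\cite{LG24} give similar evidence that SVT is optimal for block models. Our hard instances are block models too, and the reductions are simple. The work lies in showing that no network is harder than these.

\medskip\noindent\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$, with $n$ larger than a universal constant. The symbols $c,C,\lesssim,\asymp$ refer to universal constants, and $\wedge,\vee$ denote minimum and maximum. We write $\|M\|_F$, $\|M\|$ and $\|M\|_*$ for the Frobenius, operator and nuclear norms, and $M_a$ for row $a$. The quantities $\|M\|_\circ$ and $\|M\|_\infty$ are the $\ell^2$ and $\ell^\infty$ norms of the \emph{off-diagonal} entries. The matrix $Z=\mathrm{Id}-\bone\bone^\top/n$ centers a vector. A matrix is \emph{additive} if its entries have the form $\alpha_i+\alpha_j$.

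Condition~\eqref{eq:def} does not involve the diagonal. Whenever a pre-Kalmanson matrix needs one, we take $\theta_{ii}=2\alpha_i$, so that~\eqref{eq:rep} holds for all $i,j$. If several orders are compatible with $\theta$, we fix one. We let $W(\theta)\le V(\theta)$ be the sum of all but the $n$ largest weights $w_S$. It vanishes for trees.

A \emph{chord} $ab$ is a pair of distinct indices, and a \emph{side} of $\pi$ is a chord joining neighbors. A \emph{matching} is a set of disjoint chords. A \emph{quartet} $ac|bd$ is a pair of disjoint chords. It \emph{crosses} in $\pi$ if the endpoints of the two chords alternate. A split \emph{separates} it if $\{a,c\}$ and $\{b,d\}$ lie in opposite parts.

\section{Kalmanson matrix fitting}\label{sec:fit}

Both results of this section use the following subroutine. Its input is a root $o\in[n]$, tolerances $\eta_a\ge0$, and a set $\cC$ of triples $(a,b,c)$ of distinct indices other than $o$. A triple stands for the assertion that $b$ is not between $a$ and $c$.

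\begin{algorithm}[ht]
\caption{\textsf{Parity Sorting}}\label{alg:parity}
\begin{enumerate}
\item Find bits $x_{ab}$, for distinct $a,b\ne o$, such that $x_{ab}+x_{ba}=1$ for all $a,b$ and $x_{ab}=x_{cb}$ for all $(a,b,c)\in\cC$. If there are none, report failure. Write $a\to b$ if $x_{ab}=1$.
\item Sort $[n]\setminus\{o\}$ recursively. In the current set, choose a pivot $p$ of smallest tolerance. Put the indices $a$ with $a\to p$ before $p$, and the others after $p$.
\item Append $o$ and return the resulting cyclic order $\hat\pi$.
\end{enumerate}
\end{algorithm}

The first step is a linear system modulo two, so the subroutine runs in polynomial time.

\begin{theorem}\label{thm:sup}
Given a symmetric matrix $y$, one can compute in polynomial time a cyclic order $\hat\pi$ and a matrix $\hat\theta\in\cK_{\hat\pi}$ such that, for every pre-Kalmanson $\theta$ and with $\epsilon=\|y-\theta\|_\infty$:
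\begin{enumerate}
\item[(a)] $\|\hat\theta-y\|_\infty\le25\epsilon$;
\item[(b)] every split whose weight in $\theta$ exceeds $12\epsilon$ is a split of $\hat\pi$;
\item[(c)] for every $X\subset[n]$ with $|X|\ge3$, the tour that visits $X$ in the order $\hat\pi$ is within $48\epsilon|X|$ of the shortest tour of $X$, with lengths measured by $\theta$.
\end{enumerate}
\end{theorem}

An entrywise bound does not benefit from averaging the noise. For statistical purposes we need a counterpart in the Frobenius norm.

\begin{theorem}\label{thm:round}
There is a polynomial-time procedure $\mathsf{Round}(\tilde\theta,\eta)$, taking a symmetric matrix and a vector of tolerances, with the following property. Suppose that $\theta$ is pre-Kalmanson and that
\begin{equation}\label{eq:cert}
\min_{b\in[n]}\|Z(\tilde\theta_a-\theta_b)\|_2\le\eta_a\quad\text{for every }a\in[n].
\end{equation}
Then the procedure returns a cyclic order $\hat\pi$ and a matrix $\hat\theta\in\cK_{\hat\pi}$ such that
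\[
\|\hat\theta-\theta\|_\circ^2\lesssim\log^6(n)\Big(\|\tilde\theta-\theta\|_F^2+\sum_a\eta_a^2\Big).
\]
\end{theorem}

Condition~\eqref{eq:cert} only asks that each estimated row be close to \emph{some} true row. This matters because it can be certified from data more accurately than the error of a given row.

\section{Pre-Kalmanson matrix estimation}\label{sec:est}

We now observe
\begin{equation}\label{eq:model}
y_{ij}=y_{ji}=\theta^*_{ij}+\eps_{ij},\qquad i<j,
\end{equation}
where $\theta^*$ is pre-Kalmanson and the $\eps_{ij}$ are independent $\cN(0,\sigma^2)$ variables with $\sigma$ known. The loss is $n^{-2}\|\hat\theta-\theta^*\|_\circ^2$. Two rates will appear:
\[
\psi(V)=\frac{\sigma^2}{n}+\Big(\frac{\sigma^2V}{n^2}\Big)^{2/3},\qquad
\gamma(V)=\frac{\sigma^{3/2}V^{1/2}}{n^{3/4}}\wedge\frac{\sigma^2}{\sqrt n}.
\]

\subsection{Minimax rates of estimation}

Let $\bar\cK_V$ be the set of pre-Kalmanson matrices with $V(\theta)\le V$. Let $\cT$ be the set of tree metrics on $n$ labeled leaves, with arbitrary nonnegative edge lengths.

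\begin{theorem}\label{thm:minimax}
For every $V\ge0$,
\[
\psi(V)\wedge\sigma^2\ \lesssim\ \inf_{\hat\theta}\sup_{\theta^*\in\bar\cK_V}\frac1{n^2}\E\|\hat\theta-\theta^*\|_\circ^2\ \lesssim\ \big(\psi(V)\wedge\sigma^2\big)\log n .
\]
The minimax risk over $\cT$ is of order $\sigma^2\log(n)/n$.
\end{theorem}

Up to logarithmic factors, the first rate is the one found in~\cite{HMRR} for Monge matrices. The upper bounds search over all orders or all trees.

\subsection{Efficient estimation via parity sorting}

Algorithm~\ref{alg:main} builds two improper pilot estimates, certifies them on independent data, and rounds the better one. The first pilot is SVT. The second uses the order from Theorem~\ref{thm:sup}. That order may be wrong about every light split, but we show that the matrix needed to correct for this has small nuclear norm, whatever the size of $\theta^*$. In the algorithm, $C_1,C_2,C_3$ are large universal constants. As usual, we neglect the numerical precision of convex programs and of Gaussian sampling.

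\begin{algorithm}[ht]
\caption{\textsf{Main Algorithm}}\label{alg:main}
\begin{enumerate}
\item By adding Gaussian noise, turn $y$ into three independent observations $y^{(1)},y^{(2)},y^{(3)}$ from~\eqref{eq:model}, each with variance $3\sigma^2$. Fill the diagonal of $y^{(1)}$ with
\[
y^{(1)}_{ii}=\min\big\{y^{(1)}_{ij}+y^{(1)}_{ik}-y^{(1)}_{jk}:\ i,j,k\text{ distinct}\big\}.
\]
\item \emph{First pilot.} Discard the singular values of $y^{(1)}$ that are at most $C_1\sigma\sqrt n$.
\item \emph{Second pilot.} Apply Theorem~\ref{thm:sup} to $y^{(1)}$ to get an order $\pi_0$. With $\tau=C_2\sigma\log^{5/2}n$, let $\cL$ be the set of symmetric $L$ with $\|L\|_\infty\le\tau$ and $\|L\|_*\le n\tau$. Minimize $\|y^{(2)}-\theta\|_\circ$ over $\theta\in\cK_{\pi_0}+\cL$.
\item Give both pilots the diagonal of $y^{(1)}$. For each pilot $\tilde\theta$ and each $N\in[n]$, partition the points $u_a=Z\tilde\theta_a$ into at most $N$ groups by a constant-factor $k$-means algorithm. For a group $G$ with mean $\bar u_G$, and for $a\in G$, put
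\begin{gather*}
D_G=\sum_{b\in G}\|u_b-\bar u_G\|_2^2,\qquad
\hat R_G=\sum_{b\in G}\sum_{j\ne b}\big[(y^{(3)}_{bj}-\tilde\theta_{bj})^2-3\sigma^2\big],\\
U_G=\big(2\hat R_G+C_3\sigma^2\sqrt{|G|n}\,\log n\big)_+,\qquad
\eta_a=\|u_a-\bar u_G\|_2+\sqrt{2(D_G+U_G)/|G|}.
\end{gather*}
\item Among the $2n$ pairs $(\tilde\theta,\eta)$, select one that minimizes $\sum_a\eta_a^2$. Return $\mathsf{Round}(\tilde\theta,\eta)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time. For every pre-Kalmanson $\theta^*$, with probability at least $1-n^{-5}$, it returns a cyclic order $\hat\pi$ and a matrix $\hat\theta\in\cK_{\hat\pi}$ such that
\[
\frac1{n^2}\|\hat\theta-\theta^*\|_\circ^2\lesssim\log^9(n)\,\Big\{\big[\gamma(V(\theta^*))+\psi(W(\theta^*))\big]\wedge\sigma^2\Big\}.
\]
In particular, the loss is $O(\sigma^2\log^9(n)/\sqrt n)$ for every tree metric, and for every network with at most $n$ splits.
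\end{theorem}

We have not tried to optimize the logarithmic factor. As in~\eqref{eq:rep}, the coefficients $\alpha_i$ of the output may be negative. If $\theta^*\in\cT$ and a tree is wanted, one can apply the $\ell^2$ tree-fitting algorithm of~\cite{AC11,CDKPT24} to the positive part of $\hat\theta$. By the triangle inequality, this costs another polylogarithmic factor.

\subsection{Computational lower bounds}

We use two standard problems. In each, $S$ is a uniformly random subset of $[N]$ of size $k$.

In the \emph{planted clique} problem, $S$ is made a clique in an Erd\H{o}s--R\'enyi graph $G(N,1/2)$. It is conjectured that no polynomial-time algorithm finds $S$ with constant probability when $k\le N^{1/2-\Omega(1)}$.

In the \emph{planted submatrix} problem, one observes independent $X_{ij}\sim\cN(\lambda\bone\{i,j\in S\},1)$ for $i<j$. It is conjectured that no polynomial-time algorithm finds $S$ up to $o(k)$ errors when $N^{1/2}\le k\le N^{1-\Omega(1)}$ and $\lambda k\le N^{1/2-\Omega(1)}$; see~\cite{CX16,BBH18}. Corresponding lower bounds are known for low-degree polynomials~\cite{SW22,SW25}.

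\begin{theorem}\label{thm:hard}
Fix $\beta>-1/2$ and $0<\delta<(1/2)\wedge(\beta+1/2)$, and let $V=\sigma n^\beta$. Suppose that a randomized polynomial-time estimator, proper or not, has loss at most $n^{-\delta}\gamma(V)$ with probability at least $2/3$ at every $\theta^*\in\cT\cap\bar\cK_V$. Then a randomized polynomial-time algorithm does the following with probability at least $2/3-o(1)$.
\begin{enumerate}
\item[(a)] If $\beta\ge1/2$, it finds a planted clique of size $k\asymp N^{1/2-\delta/4}$.
\item[(b)] If $\beta<1/2$, it finds a planted submatrix with $k\asymp N^{3/4-\beta/2}$ and $\lambda k\asymp N^{1/2-\delta/4}$, up to $o(k)$ errors.
\end{enumerate}
\end{theorem}

Under the planted clique conjecture, then, no polynomial-time method improves on the exponent $1/2$ uniformly over trees. This includes neighbor joining and Neighbor-Net.

\section{Proofs}\label{sec:proofs}

Once a root $o$ is fixed, a cyclic order induces a linear order in which $o$ is last. We identify a split with its part $I$ that avoids $o$. The splits of the cyclic order are then intervals, and~\eqref{eq:rep} becomes
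\begin{equation}\label{eq:rooted}
\theta=\text{an additive matrix}-2\sum_Iw_I\bone_I\bone_I^\top .
\end{equation}
Conversely, any matrix of this form, with nonnegative weights on arbitrary intervals, is Kalmanson for that order.

\subsection{Structural lemmas}

The first lemma collects classical facts~\cite{BD92,CF98,CFT96} in the form that we need.

\begin{lemma}\label{lem:str}
Fix a cyclic order $\pi$ and a symmetric matrix $\theta$.
\begin{enumerate}
\item[(a)] There is a unique representation~\eqref{eq:rep} with real weights $w_S=w_S(\theta)$. If $S$ is cut out by the sides $zz'$ and $bb'$, where $z,z',b,b'$ are in cyclic order, then
\[
2w_S=\theta_{zb}+\theta_{z'b'}-\theta_{zb'}-\theta_{z'b}.
\]
Moreover, $\theta\in\cK_\pi$ if and only if all weights are nonnegative.
\item[(b)] With the indices numbered cyclically along $\pi$, we have $2\sum_Sw_S=\sum_i(\theta_{i,i+2}-\theta_{i,i+1})$.
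\end{enumerate}
If $\theta\in\cK_\pi$, then the following also hold.
\begin{enumerate}
\item[(c)] The splits that separate $ac|bd$ have total weight
\[
v_\theta(ac|bd):=\tfrac12\big(\max\{\theta_{ab}+\theta_{cd},\ \theta_{ad}+\theta_{bc}\}-\theta_{ac}-\theta_{bd}\big)_+ .
\]
\item[(d)] $2\alpha_i=\min\{\theta_{ij}+\theta_{ik}-\theta_{jk}:i,j,k\text{ distinct}\}$.
\item[(e)] For $z\ne z'$, the function $a\mapsto\theta_{az'}-\theta_{az}$ is nonincreasing along both arcs from $z$ to $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functional displayed in (a) vanishes on additive matrices, and on $\delta_{S'}$ for every split $S'\ne S$ of $\pi$. It equals $2$ on $\delta_S$. Since $n+n(n-3)/2=\binom n2$, the representation exists and is unique. The formula shows that~\eqref{eq:def} implies $w\ge0$.

For four given indices, $\theta_{ac}+\theta_{bd}$ equals a number that does not depend on the pairing, minus twice the weight of the splits separating $ac|bd$. No split of $\pi$ separates the crossing pairing. This gives the converse in (a), and also (c).

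A split of $\pi$ separates four of the pairs $(i,i+2)$ and two of the pairs $(i,i+1)$, which gives (b). The expression in (d) is $2\alpha_i$ plus twice the weight of the splits separating $i$ from both $j$ and $k$. There are no such splits when $j,k$ are the neighbors of $i$. Finally, the function in (e) is a constant plus twice the weight of the splits that separate $z'$ from both $z$ and $a$.
\end{proof}

\begin{lemma}\label{lem:haar}
For any linear order on $[n]$, there are mutually orthogonal projections $H_0,\dots,H_J$, with $J=\lceil\log_2n\rceil$, that sum to the identity and satisfy $\rank H_j\le2n2^{-j}$ and $\|H_j\bone_I\|_2^2\le2^{j+1}$ for all intervals $I$.
\end{lemma}

\begin{proof}
For $j\le J$, let $P_j$ average over consecutive blocks of length $2^j$, the last one possibly shorter. Let $P_{J+1}=0$ and $H_j=P_j-P_{j+1}$. Then $\rank P_j=\lceil n2^{-j}\rceil$. An interval cuts at most two blocks, so $\|\bone_I-P_j\bone_I\|_2^2\le2^j$, and this also holds for $j=J+1$.
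\end{proof}

The next lemma is the analysis of \textsf{Parity Sorting}. Let $\nu$ be a nonnegative, monotone and subadditive function on sets of splits of $[n]$. For a quartet $Q$, write $\nu(Q)$ for its value on the set of splits that separate $Q$.

\begin{lemma}\label{lem:parity}
Suppose that $\nu(ac|bo)\le\eta_a\vee\eta_b\vee\eta_c$ for all triples $(a,b,c)\notin\cC$, and that Algorithm~\ref{alg:parity} returns $\hat\pi$. Then every quartet $Q$ that crosses in $\hat\pi$ satisfies $\nu(Q)\le6\max_{a\in Q}\eta_a$. If $o\in Q$, the constant $6$ can be replaced by $3$.
\end{lemma}

\begin{proof}
If $a\to b\to c$, then $x_{ab}\ne x_{cb}$, so that $(a,b,c)\notin\cC$ and the hypothesis applies.

Let $a<b<c$ in the output order, and let $p$ be the first pivot chosen in the output interval $[a,c]$. If $p=b$, then $a\to b\to c$ and we are done. Otherwise assume by symmetry that $p<b$, and let $q$ be the first pivot chosen in $[b,c]$. Both pivots were chosen from sets containing $b$, so $\eta_p\vee\eta_q\le\eta_b$. We have
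\[
a\to p\to c\ \text{ unless }p=a,\qquad p\to q\to c\ \text{ unless }q=c,\qquad p\to b\to q\ \text{ unless }q=b .
\]
Consider a set that contains $a,c$ and avoids $b,o$. Either it avoids $p$, or it contains $p$ and avoids $q$, or it contains both. Accordingly it separates $ac|po$, $pc|qo$ or $pq|bo$. Each alternative is impossible in the corresponding exceptional case above. Subadditivity gives $\nu(ac|bo)\le3(\eta_a\vee\eta_b\vee\eta_c)$.

If $a<b<c<d$ all differ from $o$, a split that separates $ac|bd$ also separates $ac|bo$ or $bd|co$. This gives the general bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}

Fix any root $o$. Define $v_y$ by the formula of Lemma~\ref{lem:str}(c), and let $\cC_t=\{(a,b,c):v_y(ac|bo)>t\}$. Run Algorithm~\ref{alg:parity}, with equal tolerances, for the smallest $t\ge0$ at which it does not fail. Only $O(n^3)$ values need to be tried. Let $\hat\theta$ minimize $\|\hat\theta-y\|_\infty$ over $\cK_{\hat\pi}$, which is a linear program.

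Let $\theta\in\cK_{\pi^*}$ and $\epsilon=\|y-\theta\|_\infty$, so that $|v_y-v_\theta|\le2\epsilon$. Every triple in $\cC_{2\epsilon}$ has $v_\theta(ac|bo)>0$, so the linear order of $\pi^*$ solves that system. Hence $t\le2\epsilon$, and triples outside $\cC_t$ have $v_\theta(ac|bo)\le4\epsilon$. Apply Lemma~\ref{lem:parity} with $\nu$ the total weight and all tolerances equal to $4\epsilon$. It gives $v_\theta(ac|bo)\le12\epsilon$ whenever $b$ is between $a$ and $c$ in $\hat\pi$. This proves (b).

Call the maximal $\hat\pi$-intervals contained in a set its \emph{runs}. Suppose that a $\pi^*$-interval $I$ contains $a$ and $c$ in different runs. Among the indices strictly between $a$ and $c$ in $\hat\pi$, it must then omit the $\pi^*$-first or the $\pi^*$-last. Therefore
\begin{equation}\label{eq:runs}
\sum\{w_I:\ a\text{ and }c\text{ lie in different runs of }I\}\le24\epsilon .
\end{equation}
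In~\eqref{eq:rooted}, replace each $\bone_I\bone_I^\top$ by the sum of $\bone_R\bone_R^\top$ over the runs $R$ of $I$. The result is a matrix $\theta'\in\cK_{\hat\pi}$ with $0\le\theta'-\theta\le48\epsilon$ off the diagonal. Subtracting the constant $24\epsilon$ keeps it in $\cK_{\hat\pi}$ and proves (a).

Every tour of $X$ crosses each split of $X$ at least twice, and the tour along $\hat\pi$ crosses each split into arcs exactly twice. That tour is therefore optimal for $\theta'$, which gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:round}}

\paragraph{The procedure.}
For a chord $e=zz'$, oriented arbitrarily, put $\tilde g_e(a)=\tilde\theta_{az'}-\tilde\theta_{az}$. For a quartet $Q=ac|bd$, let $\tilde s_e(Q)$ be the distance between the real segment with endpoints $\tilde g_e(a),\tilde g_e(c)$ and the one with endpoints $\tilde g_e(b),\tilde g_e(d)$. It does not depend on the orientation of $e$. Define
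\[
\tilde s(Q)=\max_M\Big(\sum_{e\in M}\tilde s_e(Q)^2\Big)^{1/2},
\]
where $M$ ranges over matchings. This is a maximum-weight matching problem. The statistic $\tilde s(Q)$ pools the evidence from all columns that $Q$ does not cross.

The procedure $\mathsf{Round}$ takes a root $o$ of smallest tolerance, and runs Algorithm~\ref{alg:parity} on
\[
\cC=\{(a,b,c):\ \tilde s(ac|bo)>6(\eta_a\vee\eta_b\vee\eta_c)\}.
\]
It returns $\hat\pi$ and the projection $\hat\theta$ of $\tilde\theta$ onto $\cK_{\hat\pi}$ in the norm $\|\cdot\|_\circ$.

\paragraph{The procedure does not fail.}
Let $\theta\in\cK_{\pi^*}$, and define $g_e,s_e,s$ from $\theta$ in the same way. The statistic $\tilde s(Q)$ is a function of four rows. If one of them changes by a vector $r$, then $\tilde s_{zz'}(Q)$ changes by at most $|r_z-r_{z'}|$. Hence
\begin{equation}\label{eq:lip}
\tilde s(Q)\text{ changes by at most }\sqrt2\,\|Zr\|_2 .
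\end{equation}
Let $\phi(a)$ attain the minimum in~\eqref{eq:cert}. Order the indices cyclically by the position of $\phi(a)$ in $\pi^*$, keeping ties consecutive. By Lemma~\ref{lem:str}(e), each set $\{g_e>t\}$ is an arc of $\pi^*$, so its preimage under $\phi$ is an arc of the new order. If $ac|bo$ crosses in the new order, the statistic computed from the rows $\theta_{\phi(a)},\theta_{\phi(c)},\theta_{\phi(b)},\theta_{\phi(o)}$ is therefore zero. Since $4\sqrt2<6$, property~\eqref{eq:lip} shows that $(a,b,c)\notin\cC$. Thus the new order solves the linear system.

\paragraph{The error bound.}
For a set $\cS$ of splits, let $\ell_e(\cS)$ be the Lebesgue measure of the set of $t$ for which $\{\tilde g_e>t\}$ and its complement form a split in $\cS$. The function $\nu(\cS)=\frac16\max_M(\sum_{e\in M}\ell_e(\cS)^2)^{1/2}$ is monotone and subadditive, and $\nu(Q)=\tilde s(Q)/6$. Put $\rho_a=\eta_a\vee\|\tilde\theta_a-\theta_a\|_2$. Lemma~\ref{lem:parity} and~\eqref{eq:lip} give
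\begin{equation}\label{eq:cross}
s(Q)\le42\max_{a\in Q}\rho_a\quad\text{for every }Q\text{ that crosses in }\hat\pi .
\end{equation}

It remains to deduce that $\theta$ is close to $\cK_{\hat\pi}$. For chords $e=zz'$ and $f=bb'$, with $z,z',b,b'$ distinct and in cyclic order in $\hat\pi$, define the violation
\[
\Delta(e,f)=\Delta(f,e)=(\theta_{zb'}+\theta_{z'b}-\theta_{zb}-\theta_{z'b'})_+ .
\]
Set $\Delta(e,f)=0$ if the chords share an endpoint or cross in $\hat\pi$. Let
\[
\Lambda=\max_{M,M'}\sum_{e\in M}\sum_{f\in M'}\Delta(e,f)^2,
\]
where the maximum is over pairs of matchings.

\begin{proposition}\label{prop:charge}
If $\theta$ is pre-Kalmanson and~\eqref{eq:cross} holds, then $\Lambda\lesssim\log^2(n)\sum_a\rho_a^2$.
\end{proposition}

\begin{proposition}\label{prop:local}
For any symmetric $\theta$ and any cyclic order $\hat\pi$, there is $\theta'\in\cK_{\hat\pi}$ with $\|\theta'-\theta\|_\circ^2\lesssim\log^4(n)\,\Lambda$.
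\end{proposition}

Projection is a contraction, so $\|\hat\theta-\theta\|_\circ\le\|\tilde\theta-\theta\|_\circ+\|\theta'-\theta\|_\circ$. The theorem follows from the two propositions. \qed

\subsection{Proof of Proposition~\ref{prop:charge}}

Inequality~\eqref{eq:cross} controls a sum over a whole matching, but only for one quartet at a time. We therefore charge every violation to a quartet from a short list attached to one of its two chords.

For indices $x,m,m'$, define a set $\cQ(x,m,m')$ of at most two quartets as follows. Walk from $m'$ around the true order $\pi^*$, once in each direction. Stop at the first index $u$, if there is one, such that $\rho_u\le\rho_x$ and $xm|um'$ is a quartet that crosses in $\hat\pi$. Put that quartet in the set. By~\eqref{eq:cross}, every matching $M$ satisfies
\begin{equation}\label{eq:list}
\sum_{e\in M}\ \sum_{Q\in\cQ(x,m,m')}s_e(Q)^2\lesssim\rho_x^2+\rho_m^2+\rho_{m'}^2 .
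\end{equation}

Let $e=zz'$ and $f=bb'$ be as in the definition of $\Delta$, with $\Delta(e,f)>0$. The quartet $zb|z'b'$ crosses in $\hat\pi$. It does not cross in $\pi^*$, by~\eqref{eq:def}. So there are disjoint arcs $P$ and $P'$ of $\pi^*$ with endpoints $z,b$ and $z',b'$, respectively. By Lemma~\ref{lem:str}(e), we have $g_e\ge g_e(b)$ on $P$ and $g_e\le g_e(b')$ on $P'$. Also $g_e(b)-g_e(b')=\Delta(e,f)$. The same argument applies to $f$. Thus
\begin{equation}\label{eq:witness}
s_e(Q)\wedge s_f(Q)\ge\Delta(e,f)\quad\text{if $Q$ has one chord in $P$ and the other in $P'$.}
\end{equation}

Pick any $m\in P$ and $m'\in P'$. For $p,q\in P$ and $p',q'\in P'$, consider
\[
\bone\{p<p'\}+\bone\{p<q'\}+\bone\{q<p'\}+\bone\{q<q'\}\pmod 2,
\]
computed in the linear order of $\hat\pi$. It equals $1$ exactly when $pq|p'q'$ is a quartet that crosses in $\hat\pi$. In particular it vanishes if $p=q$ or $p'=q'$. Its value at $zb|z'b'$ is the sum of its four values at $xm|x'm'$, for $x\in\{z,b\}$ and $x'\in\{z',b'\}$. Hence one of these four is a crossing quartet.

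If $\rho_{x'}\le\rho_x$, the walk from $m'$ towards $x'$ along $P'$ stops inside $P'$. So $\cQ(x,m,m')$ contains a quartet to which~\eqref{eq:witness} applies. If $\rho_{x'}>\rho_x$, the same is true of $\cQ(x',m',m)$.

Now average over $m\in P$ and $m'\in P'$. Let $\kappa(x,m)=1/(1+d(x,m))$, where $d$ is the cyclic distance in $\pi^*$. For either endpoint $x$ of $P$ we have $1/|P|\le\kappa(x,m)$, and likewise for $P'$. Each of $e,f$ has one endpoint in $P$ and one in $P'$. Consequently $\Delta(e,f)^2\le A(e,f)+A(f,e)$, where
\[
A(e,f)=\sum_{(x,\bar x):\,x\bar x=f}\ \sum_{m,m'\in[n]}\kappa(x,m)\,\kappa(\bar x,m')\sum_{Q\in\cQ(x,m,m')}s_e(Q)^2 .
\]
Sum $A(e,f)$ over $e\in M$ using~\eqref{eq:list}, and then over $f\in M'$. Each index occurs at most once as $x$ and at most once as $\bar x$. The row and column sums of $\kappa$ are $O(\log n)$. The total is therefore $O(\log^2(n)\sum_a\rho_a^2)$. The terms $A(f,e)$ are handled symmetrically. \qed

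\subsection{Proof of Proposition~\ref{prop:local}}

All arcs in this proof refer to $\hat\pi$, and the whole circle counts as an arc. We construct $\theta'$ by inserting the indices in random order. The bookkeeping is that of random search trees~\cite{SA96}.

Give the indices independent uniform times in $[0,1]$. A chord \emph{leads} an arc if it consists of the two earliest indices of that arc. Let $\cA(a)$ be the set of chords that lead some arc containing $a$ and have no endpoint later than $a$. Define
\[
B(a,b)=\sum_{e\in\cA(a)}\sum_{f\in\cA(b)}\Delta(e,f).
\]

We record two facts. First, walk from $x$ in either direction, and let $z$ be the first index encountered that is earlier than $x$. Then $zx\in\cA(x)\setminus\cA(z)$. Also $\cA(z)\subset\cA(x)$, since extending an arc from $z$ to $x$ adds only indices later than $z$. Thus
\begin{equation}\label{eq:B}
B(x,b)\ge B(z,b)+\sum_{f\in\cA(b)}\Delta(zx,f).
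\end{equation}
Second, any arc from $b$ to $b'$ can be traversed monotonically by a chain of chords in $\cA(b)\cup\cA(b')$. Indeed, from each endpoint, jump repeatedly to the next earlier index along the arc. Both chains end at the earliest index of the arc.

\paragraph{Construction.}
We claim that some $\theta'\in\cK_{\hat\pi}$ satisfies $|\theta'_{ab}-\theta_{ab}|\le B(a,b)$ for all $a\ne b$. On the three earliest indices, take $\theta'=\theta$. Suppose that $\theta'$ has been constructed on the indices earlier than $x$. Let $z,z'$ be the predecessor and successor of $x$ among them. List these indices in cyclic order as $b_1=z',b_2,\dots,b_r=z$.

We must choose $t_i=\theta'_{xb_i}$ with $|t_i-\theta_{xb_i}|\le B(x,b_i)$. By Lemma~\ref{lem:str}(a), the extended matrix is Kalmanson provided that the weights involving the two new sides are nonnegative, that is,
\begin{align*}
t_{i+1}-t_i&\ge\theta'_{zb_{i+1}}-\theta'_{zb_i}&&(1\le i\le r-2),\\
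t_{i+1}-t_i&\le\theta'_{z'b_{i+1}}-\theta'_{z'b_i}&&(2\le i\le r-1).
\end{align*}
The two bounds on a given increment are compatible, because $\theta'$ is Kalmanson so far.

A system of difference constraints is feasible if it has no negative cycle. Here the constraint graph is a path together with one extra vertex for the bounds on the $t_i$. It therefore suffices to check, for each $i<j$, that the bounds on $t_i$ and $t_j$ are compatible with the summed bounds on the increments between them. For the lower bounds, this means that for $i<j\le r-1$,
\begin{equation}\label{eq:feas}
\theta'_{zb_j}-\theta'_{zb_i}\le\theta_{xb_j}-\theta_{xb_i}+B(x,b_i)+B(x,b_j).
\end{equation}
The arc from $b_i$ to $b_j$ avoids $z$ and $x$. Telescoping along the chain from the second fact gives
\[
\theta_{zb_j}-\theta_{zb_i}\le\theta_{xb_j}-\theta_{xb_i}+\sum_{f\in\cA(b_i)\cup\cA(b_j)}\Delta(zx,f).
\]
Together with the induction hypothesis and~\eqref{eq:B}, this proves~\eqref{eq:feas}. The upper bounds follow by reversing the orientation. The claim is established.

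\paragraph{Size of the correction.}
Let $h=\max_a|\cA(a)|$ and $N_e=|\{a:e\in\cA(a)\}|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:size}
\|\theta'-\theta\|_\circ^2\le h^2\sum_{e,f}N_eN_f\,\Delta(e,f)^2 .
\end{equation}

If $e\in\cA(a)$, its later endpoint $c$ is among the two earliest indices of an arc from $a$ to $c$. Given $c$, there are at most two choices for the other endpoint. In each direction from $a$, the number $Y$ of such $c$ is a sum of independent Bernoulli variables with means at most $2/i$, for $i\le n$. So $\E2^Y\le(n+2)^2$. A union bound gives $h\lesssim\log n$ with probability at least $3/4$.

Let $|e|$ be the cyclic distance between the endpoints of $e$. If $e\in\cA(a)$, then $e$ leads an arc $R$ that contains $e\cup\{a\}$ and has its endpoints in that set. The sum of $|R|^{-2}$ over all such pairs $(a,R)$ is $O(1/|e|)$. Indeed, the two arcs spanned by $e$ contribute at most $1/|R|$ each, and there are at most four other pairs for each size $|R|>|e|$.

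Now let $e,f$ be disjoint, and condition on the times $u,v$ of their later endpoints. These are independent, with densities $2u$ and $2v$. For $e$ to lead $R$ and $f$ to lead $R'$, at least $|R|-4$ other indices must be later than $u$, and at least $|R'|-4$ must be later than $v$. Bounding a minimum by a geometric mean, this has probability at most
\[
\int_0^1\!\!\int_0^14uv\,(1-u)^{(|R|-4)_+/2}(1-v)^{(|R'|-4)_+/2}\,du\,dv\lesssim|R|^{-2}|R'|^{-2}.
\]
Hence $\E N_eN_f\lesssim1/(|e||f|)$. The chords of a given length form a union of three matchings. So the sum in~\eqref{eq:size} has expectation $O(\Lambda\log^2n)$. By Markov's inequality, some choice of times satisfies both this bound, up to a constant, and the bound on $h$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We control the noise by splitting it along a hyperbolic cross, as in~\cite{HMRR}. We work in the space of symmetric matrices with zero diagonal, in which $\eps$ is an isotropic Gaussian vector.

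\begin{lemma}\label{lem:noise}
Fix a cyclic order $\pi$ and a real number $k\ge1$. There is a decomposition $\eps=\zeta+\xi$, with $\xi$ orthogonal to all additive matrices, such that
\[
\|\zeta\|_\circ^2\lesssim\sigma^2(n+k\log n),\qquad
\max_S|\langle\xi,\delta_S\rangle|\lesssim\frac{\sigma n\log n}{\sqrt k},\qquad
\|\xi\|\lesssim\sigma\sqrt n .
\]
The maximum is over the splits of $\pi$. The bounds hold in expectation, and with probability at least $1-n^{-10}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:haar} for the order $\pi$. The ranges of $H_j\otimes H_l$ with $2^{j+l}\ge n^2/k$ span a space of dimension $O(k\log n)$. For an interval $I$, the squared distance from $\bone_I\bone_I^\top$ to this space is at most
\[
\sum_{2^{j+l}<n^2/k}2^{j+l+2}\lesssim\frac{n^2\log n}{k}.
\]
Adjoin the additive matrices, symmetrize, and delete the diagonals. This gives a subspace of dimension $O(n+k\log n)$ that is within distance $O(n\sqrt{\log(n)/k})$ of every $\delta_S$. Let $\zeta$ be the projection of $\eps$ onto it. The three claims follow from a chi-squared bound, a union bound over $S$, and the usual net argument for the operator norm.
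\end{proof}

\paragraph{Upper bounds.}
Split $y$ into two independent observations with variance $2\sigma^2$. For each $\pi$, project the first onto $\{\theta\in\cK_\pi:V(\theta)\le V\}$. For the true order, the error $M$ satisfies
\[
\|M\|_\circ^2\le2\langle\eps,M\rangle\le2\|\zeta\|_\circ\|M\|_\circ+4V\max_S|\langle\xi,\delta_S\rangle| .
\]
Taking $k=1\vee(nV/\sigma)^{2/3}$ gives $\E\|M\|_\circ^2\lesssim n^2\psi(V)\log n$. Also $\|M\|_\circ\le\|\eps\|_\circ$.

Now select the candidate closest to the second observation. Comparing it with the candidate for the true order shows that its squared error is at most a constant times $\|M\|_\circ^2$ plus the largest squared inner product of the new noise with $n!$ fixed unit vectors. The latter has mean $O(\sigma^2n\log n)$. For $\cT$, argue in the same way with the $(2n-5)!!$ subspaces of dimension $2n-3$ that correspond to binary trees.

\paragraph{Lower bounds.}
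The additive matrices form a subspace of dimension $n$, which gives the term $\sigma^2/n$. For the other term we may assume that $64\sigma/n\le V\le\sigma n^2$. Cut the circle into $k=\lceil(nV/\sigma)^{1/3}\rceil$ nearly equal arcs $A_1,\dots,A_k$, and let $w=V/k^2$. Start from $w\sum_S\delta_S$, where $S$ ranges over the $\binom k2$ splits determined by two of the cuts. For each $u<v$, add $\pm w/2$ on $A_u\times A_v$ and on its transpose.

By Lemma~\ref{lem:str}(a), only the weights of the chosen splits change, each by at most $w$. So all these matrices lie in $\bar\cK_V$. Different signs affect disjoint entries, and changing one sign moves the matrix by a squared distance of order $w^2n^2/k^2\asymp\sigma^2$. Assouad's lemma gives a squared error of order at least $\sigma^2k^2$, as required.

For trees, assume that $n$ is even, ignoring one leaf otherwise. Draw a uniform perfect matching $M$. Let $\theta^*_{ij}=0$ for $ij\in M$, and $\theta^*_{ij}=\lambda:=c\sigma\sqrt{\log n}$ otherwise. This is a tree metric. If $\|\hat\theta-\theta^*\|_\circ^2\le\lambda^2n/16$, then thresholding $\hat\theta$ at $\lambda/2$ gives a set of at most $n$ chords that includes at least $n/4$ chords of $M$. A fixed set of at most $n$ chords does so with probability at most $2^n(n/2)^{-n/4}$. The Kullback--Leibler divergence from the model with constant entries $\lambda$ is $c^2n\log(n)/4$. For small $c$, Lemma~\ref{lem:fano} shows that every estimator fails with probability at least $1/2$. \qed

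\subsection{Proof of Theorem~\ref{thm:main}}

The first step of the algorithm can be carried out with $y^{(l)}=y+\sqrt3\sigma(X_l-\bar X)$, where $X_1,X_2,X_3$ are independent symmetric standard Gaussian matrices with average $\bar X$. We work on the event that the noise in $y^{(1)}$ has entries at most $\epsilon=C\sigma\sqrt{\log n}$ in absolute value, and operator norm $O(\sigma\sqrt n)$. By Lemma~\ref{lem:str}(d), the filled diagonal is then within $3\epsilon$ of that of $\theta^*$. This event and the $O(n^2)$ others used below each fail with probability at most $n^{-10}$. Write $V=V(\theta^*)$ and $W=W(\theta^*)$, and let $\pi^*$ be the true order.

\paragraph{The first pilot.}
The mixed differences of $\sum_Iw_I\bone_I\bone_I^\top$ have $\ell^1$ norm at most $4V$. That matrix is thus a difference of two anti-Monge matrices, each of variation at most $4V$. By~\eqref{eq:rooted} and Lemma~\ref{lem:svt}, the first pilot satisfies
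\begin{equation}\label{eq:pilot1}
\|\tilde\theta-\theta^*\|_\circ^2\lesssim\min_{r\ge1}\Big(r\sigma^2n+\frac{n^2V^2}{r^3}\Big)\lesssim\sigma^2n+\sigma^{3/2}V^{1/2}n^{5/4}.
\end{equation}

\paragraph{The second pilot.}
We need the following decomposition, which is proved in the next subsection.

\begin{proposition}\label{prop:decomp}
Let $\theta^*$ be pre-Kalmanson, let $\|y-\theta^*\|_\infty\le\epsilon$, and let $\pi_0$ be the order computed from $y$ in Theorem~\ref{thm:sup}. Then $\theta^*=\theta'+L$ off the diagonal, where $\theta'\in\cK_{\pi_0}$ and $W(\theta')\le W(\theta^*)$, and where $L$ is symmetric with $\|L\|_\infty\lesssim\epsilon\log n$ and $\|L\|_*\lesssim n\epsilon\log^2n$.
\end{proposition}

In particular, $\theta^*$ is feasible in step 3. Write the error of the second pilot as $M=M_1+M_2$, where $\theta'+M_1\in\cK_{\pi_0}$ and $L+M_2\in\cL$. All weights below refer to $\pi_0$. We have
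\[
\sum_S|w_S(M_1)|=\sum_Sw_S(M_1)+2\sum_Sw_S(M_1)_- .
\]
Since $M_1=M-M_2$, Lemma~\ref{lem:str}(b) bounds the first sum on the right by $C(\sqrt n\|M\|_\circ+n\tau)$. Each entry occurs in at most four weights. So by Lemma~\ref{lem:str}(a), the $n$ heaviest splits of $\theta'$ contribute a term of the same order to the second sum. For all other splits we use $w_S(M_1)_-\le w_S(\theta')$. Thus
\[
\sum_S|w_S(M_1)|\lesssim\sqrt n\|M\|_\circ+n\tau+W .
\]

The order $\pi_0$ is independent of $y^{(2)}$, so Lemma~\ref{lem:noise} applies to the noise in $y^{(2)}$. The least-squares inequality gives
\begin{align*}
\|M\|_\circ^2&\le2\langle\zeta,M\rangle+2\langle\xi,M_1\rangle+2\langle\xi,M_2\rangle\\
&\lesssim\sigma\sqrt{n+k\log n}\,\|M\|_\circ+\frac{\sigma n\log n}{\sqrt k}\big(\sqrt n\|M\|_\circ+n\tau+W\big)+\sigma n^{3/2}\tau .
\end{align*}
Choose $k=n^{3/2}\vee(nW/\sigma)^{2/3}$. Since $\|M\|_\circ$ is also at most the norm of the noise, the second pilot satisfies
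\begin{equation}\label{eq:pilot2}
\|\tilde\theta-\theta^*\|_\circ^2\lesssim\big[\sigma^2n^{3/2}\log^{5/2}n+(\sigma^2nW)^{2/3}\log n\big]\wedge\sigma^2n^2 .
\end{equation}

\paragraph{The tolerances are valid.}
The pilots and the groups are independent of $y^{(3)}$. For a pilot $\tilde\theta$ and a group $G$, put $R_G=\sum_{b\in G}\sum_{j\ne b}(\tilde\theta_{bj}-\theta^*_{bj})^2$. Each noise variable occurs at most twice in $\hat R_G$. Gaussian and chi-squared tail bounds give
\[
|\hat R_G-R_G|\le C\sigma\sqrt{R_G\log n}+C\sigma^2\sqrt{|G|n\log n}\le\tfrac12R_G+C'\sigma^2\sqrt{|G|n\log n}.
\]
The diagonal entries contribute at most $9\epsilon^2|G|\lesssim\sigma^2\sqrt{|G|n}\log n$ to the squared error of these rows. For $C_3$ large enough,
\begin{equation}\label{eq:U}
\sum_{b\in G}\|\tilde\theta_b-\theta^*_b\|_2^2\le U_G\lesssim R_G+\sigma^2\sqrt{|G|n}\,\log n .
\end{equation}
By averaging, some $b\in G$ has
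\[
\|u_b-\bar u_G\|_2^2+\|u_b-Z\theta^*_b\|_2^2\le(D_G+U_G)/|G| .
\]
For this $b$ and every $a\in G$, the triangle inequality gives $\|u_a-Z\theta_b^*\|_2\le\eta_a$. So~\eqref{eq:cert} holds for all $2n$ pairs $(\tilde\theta,\eta)$. Moreover,
\[
\|\tilde\theta-\theta^*\|_F^2\le\sum_a\eta_a^2\le6\sum_G(D_G+U_G).
\]
By Theorem~\ref{thm:round}, the output has squared error at most $C\log^6n$ times the smallest value of $\sum_a\eta_a^2$.

\paragraph{Some tolerances are small.}
The distance between two consecutive centered rows of $\theta^*$ is at most $\sqrt n$ times the weight of the splits that separate them. So the centered rows, taken along $\pi^*$, form a path of length at most $2V\sqrt n$. This path can be cut into $N$ pieces of diameter at most $2V\sqrt n/N$. The $k$-means guarantee of Lemma~\ref{lem:kmeans} then gives
\[
\sum_GD_G\lesssim\|\tilde\theta-\theta^*\|_F^2+n^2V^2/N^2,
\]
and $\sum_GD_G=0$ when $N=n$. Using~\eqref{eq:U} and $\sum_G\sqrt{|G|}\le\sqrt{nN}$, we obtain
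\[
\sum_a\eta_a^2\lesssim\|\tilde\theta-\theta^*\|_\circ^2+\frac{n^2V^2}{N^2}\bone\{N<n\}+\sigma^2n\sqrt N\log n .
\]
Take $N=\lceil1+V\sqrt n/\sigma\rceil\wedge n$. The last two terms are then $O((\sigma^2n+n^2\gamma(V))\log n)$. For the first term, use~\eqref{eq:pilot1} if $V\le\sigma\sqrt n$, and~\eqref{eq:pilot2} otherwise. This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:decomp}}

Use the root from the proof of Theorem~\ref{thm:sup}, and number the indices along the true linear order. For an interval $I$, let $m_I$ be its unique element that is divisible by the highest power of two. Let $I'$ be the run of $I$, with respect to $\pi_0$, that contains $m_I$.

Fix an index $b$. If $b\in I$ and $m_I$ is an odd multiple of $2^j$, then $|m_I-b|<2^j$, and this determines $m_I$. So $m_I$ takes at most $\log_2(2n)$ values as $I$ ranges over the intervals containing $b$. Applying~\eqref{eq:runs} to each pair $(b,m_I)$ gives
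\begin{equation}\label{eq:lost}
\sum_{I:\ b\in I\setminus I'}w_I\le\omega:=24\epsilon\log_2(2n).
\end{equation}

Define $\theta'$ by replacing each $I$ with $I'$ in~\eqref{eq:rooted}. Then $\theta'\in\cK_{\pi_0}$. Each split is replaced by at most one split of the same weight, so $W(\theta')\le W(\theta^*)$. The remainder is $L=-2(A+A'^\top)$, where
\[
A=\sum_Iw_I\bone_{I\setminus I'}\bone_I^\top,\qquad A'=\sum_Iw_I\bone_{I\setminus I'}\bone_{I'}^\top .
\]
By~\eqref{eq:lost}, each row of $A$ is a combination of indicators of true intervals with total weight at most $\omega$. So $\|A\|_\infty\le\omega$, and Lemma~\ref{lem:haar} gives
\[
\|A\|_*\le\sum_j\sqrt{\rank H_j}\,\|AH_j\|_F\le\sum_j\sqrt{2n2^{-j}}\sqrt{n2^{j+1}}\,\omega\lesssim n\omega\log n .
\]
The same argument applies to $A'$, with the order $\pi_0$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $n=2N$. In case (a), take $k=\lceil n^{1/2-\delta/4}\rceil$ and $\lambda=n^{-\delta/4}$. In case (b), take $k=\lceil n^{3/4-\beta/2}\rceil$ and $\lambda=n^{1/2-\delta/4}/k$. In both cases $k=o(n)$ and
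\begin{equation}\label{eq:par}
\sigma\lambda n/k\le V,\qquad n^{2-\delta}\gamma(V)=o(\sigma^2\lambda^2nk),\qquad \log n=o(\lambda^2k).
\end{equation}
In case (a), Lemma~\ref{lem:gauss} turns the graph into a planted submatrix instance $X$ with these parameters, up to an error $o(1)$ in total variation. So in both cases we start from such an instance, with hidden set $S_1$.

Add $N$ new indices, and choose among them disjoint sets $S_2,\dots,S_r$ of size $k$, where $r=1+\lfloor N/k\rfloor$. Let $\theta^*_{ij}=0$ if $i$ and $j$ lie in a common $S_l$, and $\theta^*_{ij}=\sigma\lambda$ otherwise. This is a tree metric with $r$ internal edges of length $\sigma\lambda/2$, so it belongs to $\bar\cK_V$. We can sample from~\eqref{eq:model} without knowing $S_1$: use $y_{ij}=\sigma(\lambda-X_{ij})$ on the old indices, and generate the other entries directly. Relabel the indices uniformly at random and run the estimator.

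After relabeling, $S_1$ is uniformly distributed among the $r$ sets, conditionally on $\theta^*$ and $\hat\theta$. By~\eqref{eq:par} and Markov's inequality, with probability at least $2/3-o(1)$ the rows in $S_1$ have total squared error $o(\sigma^2\lambda^2k^2)$. Some row $a\in S_1$ then has squared error $o(\sigma^2\lambda^2k)$. For this row, the set $\{j\ne a:\hat\theta_{aj}<\sigma\lambda/2\}$ differs from $S_1$ in $o(k)$ elements.

Form this set for every $a$, restrict it to the old indices, and trim or pad it to size $k$. Among these candidates, select the set $T$ that maximizes $\sum_{i<j\in T}X_{ij}$. With probability $1-o(1)$, the noise in this sum is $O(k^{3/2}\sqrt{\log n})=o(\lambda k^2)$, uniformly over all sets of size $k$. Hence $|T\triangle S_1|=o(k)$, which proves (b).

In case (a), with probability $1-o(1)$, no vertex outside the clique has more than $2k/3$ neighbors in it. The clique is then exactly the set of vertices with at least $3k/4$ neighbors in $T$. \qed

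\appendix

\section{Existing results}

Besides Assouad's lemma and standard Gaussian tail bounds, we use the following results. A matrix is anti-Monge if its mixed differences $\theta_{ij}+\theta_{i+1,j+1}-\theta_{i+1,j}-\theta_{i,j+1}$ are nonnegative, and its variation is their sum.

\begin{lemma}[{\cite[Proposition~6 and proof of Theorem~5]{HMRR}}; see also~\cite{Cha15}]\label{lem:svt}
For every integer $r\ge1$, an $n\times n$ anti-Monge matrix of variation $V$ is within squared Frobenius distance $2n^2V^2/r^3$ of a matrix of rank at most $3r+3$. For any matrices with $\|y-\theta\|\le t$, discarding the singular values of $y$ that are at most $2t$ yields $\hat\theta$ with
\[
\|\hat\theta-\theta\|_F^2\lesssim\min_M\big(t^2\rank M+\|M-\theta\|_F^2\big).
\]
\end{lemma}

\begin{lemma}[\cite{KMNPSW04}]\label{lem:kmeans}
Given points in Euclidean space and an integer $N$, one can compute in polynomial time a partition into at most $N$ groups whose sum of squared distances to the group means is within a universal constant factor of the minimum.
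\end{lemma}

\begin{lemma}[Fano's inequality; see~\cite{GMS20}]\label{lem:fano}
Let $u$ be random, and let the observation have law $P_u$. Suppose that $\mathrm{KL}(P_u\,\|\,P)\le K$ for all $u$ and some fixed $P$. If every fixed decision is correct for $u$ with probability at most $p$, then every procedure is correct with probability at most $(K+\log2)/\log(1/p)$.
\end{lemma}

\begin{lemma}[\cite{MW15,BBH18}]\label{lem:gauss}
For $0<\lambda\le c/\sqrt{\log N}$, there is a randomized map from $\{0,1\}$ to $\R$, computable in time polynomial in $N$, that sends $1$ to $\cN(\lambda,1)$ and a fair bit to $\cN(0,1)$, each up to $O(N^{-3})$ in total variation.
\end{lemma}

\section{Lower bounds for the SVT estimator}\label{app:svt}

Let $D$ be the $(n-1)\times n$ difference matrix, and consider the anti-Monge matrix $\theta=(V/n)D^\dagger(D^\dagger)^\top$. Let $y=\theta+\eps$, where all $n^2$ entries of $\eps$ are independent $\cN(0,\sigma^2)$ variables. It was conjectured in~\cite[Appendix~B]{HMRR} that, for every threshold, SVT has loss of order at least $\sigma^2/n+\sigma^{3/2}V^{1/2}n^{-3/4}$ with constant probability.

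Some restriction on $V$ is needed. An infinite threshold beats this rate if $V\ll\sigma/\sqrt n$, and a zero threshold beats it if $V\gg\sigma n^{3/2}$. We prove the conjecture in the range between, using only that SVT commutes with orthogonal transformations. The result also covers soft thresholding and thresholds chosen from the singular values of $y$.

\begin{theorem}
Let $\sigma/\sqrt n\le V\le c\sigma n^{3/2}$, and suppose that $\hat\theta(Oy)=O\hat\theta(y)$ for all orthogonal matrices $O$. Then, with probability at least $1/2$,
\[
\frac1{n^2}\|\hat\theta-\theta\|_F^2\gtrsim\frac{\sigma^2}n+\frac{\sigma^{3/2}V^{1/2}}{n^{3/4}} .
\]
\end{theorem}

\begin{proof}
Write $\theta=\sum_i\lambda_iu_iu_i^\top$ with decreasing eigenvalues. By~\cite[Appendix~B]{HMRR}, we have $Vn/(\pi^2i^2)\le\lambda_i\le4Vn/(\pi^2i^2)$ for $i<n$. Let $c_0$ be a small constant and $r=\lceil(V\sqrt n/(c_0\sigma))^{1/2}\rceil$. If $c$ is small enough, then $2r\le n/2$. For $r<i\le2r$ we have $\lambda_i\le c_0\sigma\sqrt n$ and $\lambda_i\gtrsim\sigma\sqrt n$.

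Fix such an $i$. Let $u$ be uniform on the unit sphere of the span of $\{u_j:j>n/2\}$. The reflection $O_u=\mathrm{Id}-(u_i-u)(u_i-u)^\top$ exchanges $u_i$ and $u$, and $\|O_u\theta-\theta\|_F\le2\lambda_i$. So the Kullback--Leibler divergence between the models with means $O_u\theta$ and $\theta$ is at most $2c_0^2n$.

By equivariance, the event $\|(\hat\theta-\theta)u_i\|_2\le\lambda_i/2$ has the same probability under $\theta$ as the event $\|\hat\theta u_i-\lambda_iu\|_2\le\lambda_i/2$ has under $O_u\theta$. A fixed vector is within $1/2$ of $u$ with probability at most $e^{-c'n}$, for a universal $c'>0$. By Lemma~\ref{lem:fano}, the common probability is at most $1/4$ when $c_0$ is small.

By Markov's inequality, with probability at least $1/2$, at least half of the indices $r<i\le2r$ have $\|(\hat\theta-\theta)u_i\|_2>\lambda_i/2$. Then $\|\hat\theta-\theta\|_F^2\gtrsim r\sigma^2n$, which is the stated bound.
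\end{proof}

\end{document}
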